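\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eu}{\overline{\mathsf{e}}}
\newcommand{\el}{\underline{\mathsf{e}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[De Pierro's conjecture in random order]{De Pierro's conjecture for under-relaxed random projections onto polyhedra}
\author{Claude}
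\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
De Pierro conjectured that the limit cycles of the $\eps$-under-relaxed projection method shrink to a least squares solution as $\eps\downarrow0$. When the sets are visited in random order, the limit cycle is replaced by a limit law. We prove that for every finite system of polyhedra and every starting point, these laws converge to a point mass at a least squares solution. This point is in general different from the ones found by the cyclic and parallel methods. It is selected by rare events: after $e^{\beta/\eps}$ steps the iterate is close to a deterministic point $u(\beta)$, which is swept through the solution set by a shrinking family of polyhedra. We also determine the monotone vanishing relaxations that give almost sure convergence, and we show that the limit laws can diverge for three compact convex sets in $\R^3$.
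\end{abstract}

\maketitle

\section{Introduction}

Given nonempty closed convex sets $C_1,\dots,C_m\subseteq\R^d$ with projections $\Pi_1,\dots,\Pi_m$, the convex feasibility problem asks for a point common to all of them. If there is none, the usual substitute is a point of the least squares set
\[
S=\argmin_{u\in\R^d}\ \sum_{i=1}^m p_i\dist(u,C_i)^2,
\]
where the weights $p_i$ are positive and sum to one. Cyclic projections do not solve this problem. They typically approach a limit cycle, and for $m\ge3$ such cycles admit no variational characterisation \cite{BCC12}.

De Pierro \cite{DePierro} conjectured that under-relaxation repairs this defect. If only a fraction $\eps$ of each projection step is taken, the limit cycle reached from a given point $u_0$ should converge, as $\eps\downarrow 0$, to a least squares solution with equal weights. The iterates themselves should do so when $\eps$ is replaced by a vanishing non-summable sequence. The first assertion is true for affine subspaces \cite{CEG,BE} and under the stability hypotheses of \cite{BCC14}. In these results the limit is the endpoint $R_0(u_0)$ of the gradient flow
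\begin{equation}\label{eq:flow}
\dot x=\sum_{i=1}^m p_i(\Pi_i x-x),\qquad x(0)=u_0 .
\end{equation}
Cominetti, Roshchina and Williamson \cite{CRW} disproved the conjecture in general, with three compact sets in $\R^3$ whose cycles oscillate along a segment of least squares solutions.

This paper concerns the same method in random order,
\begin{equation}\label{eq:iter}
u^\eps_k=u^\eps_{k-1}+\eps\,(\Pi_{i_k}u^\eps_{k-1}-u^\eps_{k-1}),\qquad u_0^\eps=u_0,
\end{equation}
where $\eps\in(0,1)$ and the indices $i_k$ are independent with law $p$. This is the relaxed randomized Kaczmarz method for linear equations \cite{SV} and inequalities \cite{LL}, and it is stochastic gradient descent for the least squares problem. If an invariant measure exists, as it does for polyhedra and for compact sets, the law of $u_k^\eps$ converges as $k\to\infty$ to a measure $\mu^\eps$, which may depend on $u_0$ \cite{HLS}. This measure takes the place of the limit cycle. For small $\eps$ the iterates spend most of their time near $S$ (see for instance \cite{BHS}), but this leaves de Pierro's question unanswered.

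\begin{question}\label{q}
Does $\mu^\eps$ converge to a point mass in $S$ as $\eps\downarrow0$? If so, which solution is selected?
\end{question}

The natural guess $R_0(u_0)$ is already wrong for linear inequalities.

\begin{example}\label{ex}
Let $T=\{z\in\R^2:\ip{n_j}{z}\le c_j,\ j=1,2,3\}$ be a triangle with unit normals $n_j$ and inradius less than $1$. In the space of pairs $(y,z)\in\R\times\R^2$ take, with equal weights, the planes $y=1$ and $y=-1$ and the three half-spaces $y+\ip{n_j}{z}\le c_j$. Then $S=\{0\}\times T$.

Let $u_0=(0,z)$ with $z$ interior to $T$. The gradient flow stays at $u_0$. In cyclic order $y$ remains of size $\eps$, so the half-spaces never act and the limit cycles tend to $u_0$. In random order $y$ makes exponentially rare excursions of size one, and these push $z$ away from the nearest side of $T$. As a result $\mu^\eps$ converges to the point mass at the \emph{incentre} of $S$, whatever the starting point (see Remark~\ref{rem:var}).
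\end{example}

To describe the general case, let $(K_\beta)$ be a nonincreasing, Hausdorff continuous family of nonempty closed convex sets. A \emph{descent curve} of this family is a map $u(\cdot)$ such that
\begin{equation}\label{eq:descent}
u(\beta)\in K_\beta,\qquad \|u(\gamma)-w\|\le\|u(\beta)-w\|\quad\text{for }\beta\le\gamma,\ w\in K_\gamma .
\end{equation}
This is Moreau's sweeping process \cite{Moreau} for nested sets: the point moves only when the boundary pushes it. Our main result answers Question~\ref{q} for all polyhedra, with no boundedness or nondegeneracy hypothesis, and describes all the intermediate times as well.

\begin{theorem}\label{thm:main}
Let $C_1,\dots,C_m\subseteq\R^d$ be nonempty polyhedra. There is a nonincreasing, Hausdorff continuous family $(K_\beta)_{\beta\ge0}$ of nonempty polyhedra, with $K_0=S$, such that the following holds for every $u_0$. The family has a unique descent curve with $u(0)=R_0(u_0)$, this curve has a limit $u(\infty)\in S$, and
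\[
u_k^\eps\to u(\beta)\ \text{ in probability when }\ \eps\to0,\quad \eps k\to\infty,\quad \eps\log k\to\beta\in[0,\infty].
\]
In particular
\[
\lim_{\eps\downarrow0}\ \limsup_{k\to\infty}\ \EE\|u_k^\eps-u(\infty)\|^2=0,
\]
so that $\mu^\eps$ converges to the point mass at $u(\infty)$.
\end{theorem}

The sets $K_\beta$ are built in at most $1+\dim S$ stages. In each stage the facets move inwards until the polyhedron loses dimension, much as in the construction of the nucleolus \cite{MPS}. In the first stage $K_\beta$ is a superlevel set of an explicit entropy barrier, which gives the selection a variational meaning (Remark~\ref{rem:var}).

For the second half of the conjecture, let $v_k$ be defined by \eqref{eq:iter} with $\eps$ replaced at step $k$ by $\lambda_k\in(0,1]$, where $\sum\lambda_k=\infty$. The classical condition for convergence to a point is $\sum\lambda_k^2<\infty$ \cite{Bertsekas}, while $\lambda_k\log k\to0$ is known to make bounded iterates approach the set $S$ \cite{Benaim}. For polyhedra the latter condition is enough to reach a point.

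\begin{theorem}\label{thm:dim}
Let the sets be polyhedra. If $\lambda_k\log k\to0$, then $v_k$ converges almost surely to a random point of $S$. If $\bigcap C_i=\emptyset$, the sequence $\lambda_k$ is nonincreasing and $\lambda_k\log k\not\to0$, then almost surely $v_k$ has no limit.
\end{theorem}

Finally, Theorem~\ref{thm:main} does not extend to arbitrary convex sets.

\begin{theorem}\label{thm:counter}
For a suitable choice of its parameters, the system of three compact convex sets in \cite{CRW} has limit laws $\mu^\eps$ that diverge as $\eps\downarrow0$, for every $u_0$.
\end{theorem}

The drift of a stochastic gradient method along a smooth manifold of minimisers has been described on the scale of $\eps^{-2}$ steps \cite{Katzenberger,LWA}. In the relative interior of our set $S$ that drift vanishes. Our proof takes from Freidlin and Wentzell \cite{FW} the idea of a hierarchy of exponential time scales. Their hierarchy is built on finitely many attractors, whereas here a continuum of equilibria is traversed by tiny pushes. Moreover, the cost of a push in one stage depends on the large deviations of the slow motion in all earlier stages. The main step, Proposition~\ref{prop:transfer}, shows that these costs do not oscillate with $\eps$.

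In \S\ref{sec:prelim} we collect two preliminary facts. In \S\ref{sec:red} we reduce the system by dropping the inequalities that act along the remaining solutions, in the spirit of the planar reduction of \cite{CRW}. The slow motion is studied in \S\ref{sec:slow} and its large deviations in \S\ref{sec:rare}. Theorem~\ref{thm:main} is proved in \S\ref{sec:proof}, and the other two theorems in \S\ref{sec:other}.

\section{Bounded orbits and short times}\label{sec:prelim}

Each $C_i$ is described by finitely many inequalities $\ip{a_j}{x}\le b_j$ with $\|a_j\|=1$. We write $i(j)$ for the set to which inequality $j$ belongs. A \emph{subsystem} is obtained by discarding some inequalities; a set with none left is $\R^d$. For any subsystem put
\[
T_i=(1-\eps)I+\eps\Pi_i,\qquad F_{s,t}=T_{i_t}\circ\dots\circ T_{i_{s+1}},\qquad F_t=F_{0,t}.
\]
These maps are nonexpansive. The following fact is essentially Meshulam's theorem \cite{Meshulam}; see also \cite{BT}.

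\begin{proposition}\label{prop:D}
Every bounded set lies in a compact convex set $D$ that is invariant under all the maps $T_i$ of all subsystems, for all $\eps\in[0,1]$.
\end{proposition}

\begin{proof}
Each $\Pi_ix$ is the projection of $x$ onto one of finitely many flats, obtained by turning some inequalities into equations. Projections onto flats are affine. So we can take for $D$ the closed convex hull of the orbit of the given set under their products, once we know that the orbit of $0$ is bounded.

Let $W$ be the intersection of the direction spaces of the flats. We show by induction on their number that the orbit of $0$ is bounded, and that for some $q<1$ the linear part of every product using all the flats has norm at most $q$ on $W^\perp$. For the latter claim it suffices to treat linear parts $PQ$, where $Q$ uses all flats except that of $P$. Suppose that $\|PQ_kx_k\|\to1$ with unit vectors $x_k\to x\in W^\perp$. By induction $x$ lies in all direction spaces used by $Q_k$. Hence $Q_kx_k\to x$ and $Px=x$, so $x\in W$, which is absurd.

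Now cut any product into shortest blocks using all flats and an incomplete remainder. By induction each piece moves $0$ by at most a constant $M$. The orbit of $0$ lies in $W^\perp$, so it is bounded by $M+M/(1-q)$.
\end{proof}

By Brouwer's theorem $\sum p_i\Pi_i$ has a fixed point in $D$, so $S\ne\emptyset$. The flow $\Phi_t$ of \eqref{eq:flow} therefore converges pointwise as $t\to\infty$ \cite{Bruck}. Being nonexpansive, it converges uniformly on $D$ to the nonexpansive map $R_0:\R^d\to S$.

Let $\Delta$ be the diameter of $D$, and let $\cN$ be the compact space of nonexpansive self-maps of $D$ with the uniform distance $\|\cdot\|_D$. For $\cB\subseteq\cN$ let $\tau_\cB$ be the first $k$ with $F_k\in\cB$. All statements below pass from $D$ to smaller invariant sets by restriction, so we enlarge $D$ whenever convenient.

For an event $\Omega$ depending on $\eps$ we write
\[
\eu(\Omega)=\limsup_{\eps\downarrow0}\eps\log\PP(\Omega),\qquad
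\el(\Omega)=\liminf_{\eps\downarrow0}\eps\log\PP(\Omega).
\]
The event is \emph{negligible} if $\eu(\Omega)<0$, and its complement then has \emph{overwhelming probability}. A \emph{scale} is a positive integer $n=n(\eps)$ such that $\eps\log n$ has a finite limit, called its \emph{level}. We put $N_\beta=\lceil e^{\beta/\eps}\rceil$.

\begin{definition}
A scale $n$ of level $\sigma$ is \emph{transferable} for a subsystem if
\[
\eu(\tau_\cC\le n)\le\el(\tau_\cU\le N_\beta)
\]
for every $D$, every $\beta>\sigma$, and all $\cC\subseteq\cU\subseteq\cN$ with $\cC$ closed and $\cU$ open.
\end{definition}

Thus whatever can be done at a given cost along some sequence of values of $\eps$ can almost be done at that cost for all small $\eps$.

A \emph{control} is a measurable map $\nu$ from $[0,T]$ to the probability vectors in $\R^m$. Its flow is that of $\dot x=\sum_i\nu_i(t)(\Pi_ix-x)$, and its \emph{action} is $\int_0^T\sum_i\nu_i\log(\nu_i/p_i)\,dt$. Let $I_T(\cB)$ be the infimum of the actions of the controls whose flow visits $\cB$.

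\begin{proposition}\label{prop:short}
Let $T,\delta>0$. For closed $\cC$ and open $\cU$ we have
\[
\eu(\tau_\cC\le T/\eps)\le-I_T(\cC),\qquad \el(\tau_\cU\le T/\eps)\ge-I_T(\cU).
\]
In particular scales $n=O(1/\eps)$ are transferable. Moreover, with overwhelming probability $\|F_k-\Phi_{k\eps}\|_D\le\delta$ for all $k\le T/\eps$.
\end{proposition}

\begin{proof}
Let $\nu^\eps$ equal the $i_k$-th basis vector on $[(k-1)\eps,k\eps)$. By Mogulskii's theorem \cite[\S5.1]{DZ}, its primitive satisfies a large deviation principle in the uniform topology, with speed $1/\eps$ and with the action as good rate function. The maps $F_k$ form an Euler scheme for the flow of $\nu^\eps$, with error $O(\eps)$. Integration by parts and Gronwall's inequality show that the flow depends continuously on the primitive of the control. All assertions now follow from the contraction principle, since only $\nu\equiv p$ has zero action.
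\end{proof}

We also record that descent curves exist from any initial point of the largest set. Project successively onto the sets $K_\beta$ along dyadic grids and extract a diagonal subsequence. This gives \eqref{eq:descent} at dyadic parameters. Now \eqref{eq:descent} implies $\|u(\gamma)-u(\beta)\|\le2\dist(u(\beta),K_\gamma)$, so the curve extends to all parameters. The same bound shows that every descent curve is continuous.

\section{Reduction to a smaller system}\label{sec:red}

Let $A=o+E$ be an affine subspace with base point $o$ and direction $E$. The \emph{reduced system} keeps only the inequalities with $a_j\perp E$, and we mark its maps with a prime. The other inequalities are called \emph{extra}. A subsystem containing the reduced one is \emph{intermediate}; this includes the reduced and the full system. For extra $j$ define the $1$-Lipschitz function
\[
\varphi_j(x)=\ip{a_j}{\Pi'_{i(j)}x}-b_j .
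\]
For $v\in E$ we have
\[
F'_k(x+v)=F'_kx+v,\qquad F'_kx-x\perp E,\qquad \varphi_j(x+v)=\varphi_j(x)+\ip{a_j}{v}.
\]

If $\varphi_j(x)\le0$ for all extra inequalities of an intermediate system, then $\Pi_ix=\Pi_i'x$ for every $i$. We say that $w\in A$ is \emph{free} on $[t,s]$ if $\varphi_j(F'_{t,k}o)+\ip{a_j}{w-o}\le0$ for all these $j$ and all $t\le k\le s$. For such $w$ and $k$,
\begin{equation}\label{eq:free}
F_{t,k}w-w=F'_{t,k}o-o\perp E,\qquad\text{so}\qquad\|F_{t,k}w-w\|=\dist(F_{t,k}w,A).
\end{equation}

Freedom is thus decided by the record values of the reduced process. For a $1$-Lipschitz function $\varphi$ put $M(n)=\max_{0\le k\le n}\varphi(F_k'o)$ and
\[
h(\beta)=\inf\{t\ge\varphi(o):\ \{M(N_\gamma)>t\}\text{ is negligible for all }0<\gamma<\beta\}.
\]
The function $h$ is bounded, nondecreasing and left continuous, with $h(0)=\varphi(o)$. We write $M_j$ and $h_j$ when $\varphi=\varphi_j$. To an intermediate system we attach the polyhedra
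\begin{equation}\label{eq:K}
K_\beta=\{w\in A:\ h_j(\beta)+\ip{a_j}{w-o}\le0\text{ for all its extra }j\}.
\end{equation}
For the reduced system $K_\beta=A$.

Given $\alpha>0$, call a scale \emph{short} if its level is less than $\alpha$. If $\alpha=0$, call it short if it is $O(1/\eps)$.

\begin{definition}
The triple $(\alpha,o,E)$ is a \emph{stage} if the following hold.
\begin{itemize}
\item[(a)] $h_j(\alpha)<0$ for every extra $j$. If $\alpha=0$, then $o$ is also a least squares solution of the reduced system.
\item[(b)] Short scales are transferable for every intermediate system.
\item[(c)] For every intermediate system there is a nonexpansive map $R:\R^d\to K_\alpha$ with this property: for all $D$ and $\delta>0$ there is a short scale $n$ such that $\|F_n-R\|_D\le\delta$ with overwhelming probability.
\end{itemize}
\end{definition}

Once $\delta$ and $n$ are chosen as in (c), we call $s\ge n$ a \emph{reset} if $\|F_{s-n,s}-R\|_D\le\delta$. A reset is \emph{aligned} if $n$ divides $s$. Aligned resets occur independently. Hence for any $\beta$ and $I$ there is an integer $q$ such that
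\begin{equation}\label{eq:gap}
\eu\big(\text{some interval $(k,k+qn]$ with $k\le N_\beta$ has no aligned reset}\big)<-I .
\end{equation}

\begin{proposition}\label{prop:first}
Let $o$ be in the relative interior of $S$ and let $o+E$ be the affine hull of $S$. Then $(0,o,E)$ is a stage, and for the full system $K_0=S$ and $R=R_0$.
\end{proposition}

\begin{proof}
The maps $g_i=I-\Pi_i$ satisfy $\|g_ix-g_iy\|^2\le\ip{g_ix-g_iy}{x-y}$, and $\sum p_ig_i=0$ on $S$. Hence each $g_i$ is constant on $S$, that is,
\begin{equation}\label{eq:const}
\Pi_iw=\Pi_io+w-o\qquad(w\in S).
\end{equation}
It follows that every extra inequality $j$ is strict at $\Pi_{i(j)}o$. Discarding such inequalities does not change the projections near $o$. This gives (a). It also shows that the least squares set of any intermediate system agrees with $S$ near $o$, and so lies in $A$ by convexity. By \eqref{eq:const} for that system, this set is contained in its $K_0$. Conversely, for $w\in K_0$ we have $\Pi_iw=\Pi'_iw=\Pi_io+w-o$, so $w$ is a least squares solution. Now (b) and (c) follow from Proposition~\ref{prop:short} and the convergence of the gradient flow.
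\end{proof}

From here to the end of \S\ref{sec:rare} we fix a stage $(\alpha,o,E)$.

\begin{proposition}\label{prop:record}
Suppose that all scales are transferable for the reduced system. For every $1$-Lipschitz function $\varphi$:
\begin{itemize}
\item[(i)] $h$ is continuous on $[\alpha,\infty)$;
\item[(ii)] for $\beta>\alpha$ we have $M(N_\beta)\to h(\beta)$ in probability, and $\{M(N_\beta)>h(\beta)+\eta\}$ is negligible for each $\eta>0$;
\item[(iii)] $\varphi(F'_ko)\le h(\infty):=\sup h$ for every $\eps$, every $k$ and every outcome.
\end{itemize}
\end{proposition}

\begin{proof}
Take $D\ni o$ and $\delta>0$. Let $n$ be given by (c) for the reduced system, and let $\sigma$ be its level. At a reset $s$ we have $\|F'_so-o\|\le\delta$.

We first show that for a scale $n_1$ of level $\sigma_1\ge\sigma$,
\begin{equation}\label{eq:trial}
\eu(M(n_1)\ge t)\ge-c,\quad\beta>\sigma_1+c\quad\Longrightarrow\quad\PP(M(N_\beta)\ge t-2\delta)\to1 .
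\end{equation}
Choose $\gamma\in(\sigma_1,\beta-c)$ and cut $[0,N_\beta]$ into stretches of length $n+N_\gamma$. A stretch succeeds if its first $n$ steps end in a reset and its remaining steps, applied to $o$, visit $\{\varphi>t-\delta\}$. By transferability this has probability at least $e^{-(c+o(1))/\eps}$. There are $e^{(\beta-\gamma+o(1))/\eps}$ independent stretches, and one success gives $M(N_\beta)\ge t-2\delta$.

In the other direction, we can restart the process at the last aligned reset, or at time $0$, before it exceeds $t$. With $q$ chosen by \eqref{eq:gap} for a bounded range of $\gamma\ge\sigma$, a union bound gives
\begin{equation}\label{eq:union}
\eu(M(N_\gamma)>t)=0\quad\Longrightarrow\quad\eu(M(qn)\ge t-\delta)\ge-(\gamma-\sigma).
\end{equation}

To prove (i), suppose that $h$ jumps at $\beta\ge\alpha$, and choose $\delta$ and $t$ with $h(\beta)+8\delta<t<h(\beta+)$. Letting $\gamma\downarrow\beta$ in \eqref{eq:union} gives
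\begin{equation}\label{eq:flat}
\eu(M(qn)\ge t-\delta)\ge-(\beta-\sigma).
\end{equation}
If $\beta=0$ this contradicts Proposition~\ref{prop:short}, because $o$ is a rest point of the reduced flow. So $\beta>0$, and then $\sigma<\beta$.

Take a finite $\delta$-net of $D$. Call a net point \emph{easy} if the event that the reduced process started there visits $\{\varphi\ge t-2\delta\}$ within $qn$ steps is not negligible. For the other net points this event has probability at most $e^{-c_0/\eps}$, for some $c_0>0$ and all small $\eps$. Let $\Gamma$ be the union of the closed balls of radius $2\delta$ about the easy points. It contains $D\cap\{\varphi\ge t-\delta\}$.

Suppose that $o\notin\Gamma$. Steps have length at most $\eps\Delta$, so the process enters $\Gamma$ at distance more than $\delta$ from all easy points. The entrance point is therefore within $\delta$ of a net point that is not easy. By nonexpansiveness, the probability of going on to $\{\varphi\ge t-\delta\}$ within $qn$ steps is at most $e^{-c_0/\eps}$. Comparing with \eqref{eq:flat}, we find an easy point $x$ and a number $c<\beta-\sigma$ such that
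\[
\eu\big(\|F'_ko-x\|\le2\delta\text{ for some }k\le qn\big)\ge-c .
\]
If $o\in\Gamma$, the same holds with $c=0$.

Fix $\gamma\in(\sigma,\beta-c)$. We apply transferability to the passage from $o$ to the $3\delta$-ball about $x$, and to the passage from $x$ to $\{\varphi>t-3\delta\}$. The strong Markov property and nonexpansiveness give $\el(M(2N_\gamma)\ge t-6\delta)\ge-c$. Since $\gamma+c<\beta$, \eqref{eq:trial} yields $h(\beta)\ge t-8\delta$, a contradiction.

The upper bound in (ii) follows from (i) and the definition of $h$. The lower bound follows from \eqref{eq:trial} with $c=0$, since $\delta$ is arbitrary.

For (iii), observe that $T_i'$ is the flow of $\dot x=\Pi'_ix-x$ at time $-\log(1-\eps)$. So any given point $y=F_k'o$ is reached from $o$ by a control of finite action. Proposition~\ref{prop:short} and \eqref{eq:trial} then give $h(\beta)\ge\varphi(y)-3\delta$ for large $\beta$.
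\end{proof}

\section{The slow motion}\label{sec:slow}

In this section and the next we fix an intermediate system and assume:
\begin{itemize}
\item[(H)] the conclusions of Proposition~\ref{prop:record} hold for $\varphi_j$, for each extra inequality $j$ of this system.
\end{itemize}
For the reduced system this assumption is vacuous.

Call $\bar\beta>\alpha$ \emph{admissible} if there are $w_0\in A$ and $\rho\in(0,1]$ such that
\[
h_j(\bar\beta)+\ip{a_j}{w_0-o}\le-2\rho\qquad\text{for all these }j .
\]
We fix such $\bar\beta,w_0,\rho$ and take $D$ containing $o$ and $w_0$. The constants in $O(\cdot)$ depend only on the system, $D$ and $\rho$. We shall use Hoffman's bound \cite{Hoffman}: the distance to a nonempty polyhedron is at most the largest violation of its inequalities, times a constant depending only on the normals.

\begin{proposition}\label{prop:attract}
For $\alpha<\gamma\le\bar\beta$ we have $\sup_{x\in D}\dist(F_{N_\gamma}x,K_\gamma)\to0$ in probability.
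\end{proposition}

\begin{proof}
We begin with a deterministic estimate. If $\varphi_j(y)\le-\rho$ for all extra $j$, then
\begin{equation}\label{eq:key}
\|T_ix-T_iy\|^2\le\|x-y\|^2-2\rho\,\|T_ix-T_i'x\| .
\end{equation}
Indeed, write $g_ix=x-\Pi_ix=\sum\mu_ja_j$ with $\mu_j\ge0$, the sum being over the inequalities active at $\Pi_ix$. Let $\mu$ be the sum of the extra multipliers. Since $\Pi_ix=\Pi_i'(x-\sum_{\rm extra}\mu_ja_j)$, we have $\|\Pi_ix-\Pi'_ix\|\le\mu$. Also $\ip{g_ix}{\Pi_ix-\Pi_iy}\ge\rho\mu$ and $\ip{g_iy}{\Pi_iy-\Pi_ix}\ge0$. Hence $\ip{g_ix-g_iy}{x-y}\ge\|g_ix-g_iy\|^2+\rho\mu$, and \eqref{eq:key} follows on expanding the square.

Fix $\eta\in(0,\rho)$, and choose $\gamma'\in(\alpha,\gamma)$ with $h_j(\gamma')>h_j(\gamma)-\eta$ for all $j$. Put $s_r=2rN_{\gamma'}$ and use resets of tolerance $\eta$. There is $c=c(\eta)\in(0,1)$ such that, for each fixed $Q$, the following hold with probability tending to one:
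\begin{itemize}
\item $M_j(N_\gamma)\le h_j(\gamma)+\eta$ for all $j$;
\item $s_1,\dots,s_Q$ and $N_\gamma$ are resets;
\item for each $r\le Q$ and each $j$, at least $c/\eps$ times $k\in[s_r,s_{r+1})$ satisfy $i_{k+1}=i(j)$ and $\varphi_j(F'_{s_r,k}o)\ge h_j(\gamma)-3\eta$.
\end{itemize}
For the last item, wait until $\varphi_j$ reaches $h_j(\gamma)-2\eta$, and apply the law of large numbers to the next $\lfloor\eta/(\eps\Delta)\rfloor$ indices.

Let $x\in D$ and $x_k=F_kx$. The point $w_0$ is free on $[0,N_\gamma]$, and \eqref{eq:key} applies with $y=F_kw_0$. So the numbers $d_k=\|x_{k+1}-T'_{i_{k+1}}x_k\|$, $k<N_\gamma$, have sum at most $\Delta^2/(2\rho)$. If $Q$ is large, their sum over some $[s_r,s_{r+1})$ is at most $c\eta$.

Let $z$ be the projection of $x_{s_r}$ onto $A$. Throughout this interval $x_k$ is within $2\eta$ of $F'_{s_r,k}z$. When $i_{k+1}=i(j)$ we have $d_k\ge\eps\varphi_j(x_k)$, so one of the times in the third item has $\varphi_j(x_k)\le\eta$. Therefore $h_j(\gamma)+\ip{a_j}{z-o}\le6\eta$ for every $j$.

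By Hoffman's bound, $x_{s_r}$ is within $O(\eta)$ of a point $w\in A$ with $h_j(\gamma)+\eta+\ip{a_j}{w-o}\le0$ for all $j$. This point lies in $K_\gamma$ and is free. By \eqref{eq:free} it has the same displacement as $w_0$, which is at most $\eta$ at resets. Nonexpansiveness now gives $\|x_{N_\gamma}-w\|=O(\eta)$.
\end{proof}

We next compare two slow trajectories, in such a way that the errors will not add up when the comparison is repeated many times. Fix $\eta\in(0,\rho)$. Take a uniform grid $\alpha=\beta_0<\dots<\beta_L=\bar\beta$, with mesh $\kappa$ so small that $h_j(\beta_{r+3})-h_j(\beta_r)\le\eta$ for all $j$ and $r$. Then fix $0<\delta\le\min(\eta,\kappa/2)$ and use resets of tolerance $\delta$. For $1\le r\le L-2$ let
\[
Z_r=\{w\in A:\ h_j(\beta_{r+2})+\eta+\ip{a_j}{w-o}\le0\text{ for all }j\}.
\]
Each $Z_r$ contains the ball of $A$ with centre $w_0$ and radius $\rho$. By Hoffman's bound there is $\omega=O(\eta)$ such that every point within $3\delta$ of $K_{\beta_{r-1}}$ is within $\omega$ of $Z_r$.

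For $0\le l\le L-3$, a \emph{chain of rank $l$} is a sequence $x_0,\dots,x_{l+1}$ with $x_0\in D$ such that $\dist(x_r,K_{\beta_r})\le3\delta$ for $r\le l$, $\dist(x_{l+1},A)\le3\delta$, and
\[
\|x_r-w\|\le\|x_{r-1}-w\|\qquad(w\in Z_r,\ 1\le r\le l+1).
\]
We write $x\leadsto_l y$ if such a chain starts at $x$ and ends within $\delta$ of $y$. Put
\[
\Psi(x,\tilde x)=\|x-\tilde x\|^2+\frac{\omega}{\rho}\big(\|x-w_0\|^2+\|\tilde x-w_0\|^2\big).
\]

\begin{proposition}\label{prop:psi}
If $x\leadsto_l y$ and $\tilde x\leadsto_l\tilde y$, then $\Psi(y,\tilde y)\le\Psi(x,\tilde x)+O(L\delta)$.
\end{proposition}

\begin{proof}
Consider step $r$ of the two chains. Let $v=x_r-x_{r-1}$ and $z=(x_r+x_{r-1})/2$, and define $\tilde v,\tilde z$ in the same way. The chain condition says that $\ip{v}{z-w}\le0$ for $w\in Z_r$. Both $z$ and $\tilde z$ are within $\omega$ of $Z_r$, so
\[
\|x_r-\tilde x_r\|^2-\|x_{r-1}-\tilde x_{r-1}\|^2=2\ip{v-\tilde v}{z-\tilde z}\le2\omega(\|v\|+\|\tilde v\|).
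\]
The component of $v$ in $E$ has norm at least $\|v\|-6\delta$. Letting $w$ range over the ball about $w_0$, we obtain
\[
\|x_r-w_0\|^2-\|x_{r-1}-w_0\|^2=2\ip{v}{z-w_0}\le-2\rho(\|v\|-6\delta),
\]
and likewise for the other chain. Hence $\Psi$ increases by at most $24\omega\delta$ in each step. The chains stay within $\Delta$ of $w_0$, so passing from their endpoints to $y,\tilde y$ costs $O(\delta)$.
\end{proof}

Call $F\in\cN$ \emph{$l$-regular} if $x\leadsto_lFx$ for every $x\in D$ within $3\delta$ of $K_\alpha$. This notion does not involve $\eps$.

To recognise regular maps we watch for premature records. The \emph{alarm set at time $t$ rings at time $k$} if, for some $j$ and some $r\ge1$,
\[
k-t\le N_{\beta_r}\quad\text{and}\quad\varphi_j(F'_{t,k}o)>h_j(\beta_r)+\eta .
\]
By (H), the probability that it ever rings is at most $e^{-c_1/\eps}$ for small $\eps$. Here $c_1>0$ depends on $\eta$ and the grid, but not on $\delta$.

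Let $\Omega$ be the event that for all $t\le N_{\bar\beta}$ and $1\le r<L$ there is a time $k$ with $N_{\beta_r}<k-t\le N_{\beta_{r+1}}$ such that $F_{t,k}(D)$ lies within $\delta$ of $K_{\beta_r}$. This range of times contains exponentially many disjoint blocks of length $N_{\beta_r}$. By Proposition~\ref{prop:attract}, each supplies such a $k$ with probability at least $1/2$. Hence $\eu(\Omega^c)=-\infty$.

\begin{proposition}\label{prop:regular}
Suppose that $\Omega$ holds, that $t\le N_{\bar\beta}$, and that the alarm set at $t$ has not rung by time $s$. Suppose that $s=t$, or that $s\ge t+n$ is a reset. If $s-t\le N_{\beta_{l+3}}$, and either $l=0$ or $s-t\ge N_{\beta_{l+1}}$, then $F_{t,s}$ is $l$-regular.
\end{proposition}

\begin{proof}
Let $k_0=t$ and $k_{l+1}=s$, and let $k_1,\dots,k_l$ be the times supplied by $\Omega$. Put $y_r=F'_{t,k_r}o-o$. Since the alarm has not rung, every $w\in Z_r$ is free on $[t,k_r]$. Its images at times $k_{r-1}$ and $k_r$ are thus $w+y_{r-1}$ and $w+y_r$. Taking $w=w_0$ in \eqref{eq:free} gives $\|y_r\|\le\delta$. By nonexpansiveness, the points $x_r=F_{t,k_r}x-y_r$ form the required chain.
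\end{proof}

\begin{proposition}\label{prop:limit}
For each $x\in D$ let $u_x$ be a descent curve of $(K_\beta)_{\alpha\le\beta\le\bar\beta}$ with $u_x(\alpha)=Rx$. Let $k$ be a scale of level $\gamma\in[\alpha,\bar\beta)$ with $\eps k\to\infty$. For every $\theta>0$, with overwhelming probability,
\[
\sup_{x\in D}\|F_kx-u_x(\gamma)\|\le\theta .
\]
\end{proposition}

\begin{proof}
Take the grid so fine that $\gamma<\beta_{L-2}$. Let $l$ be the largest index $l\ge0$ with $\beta_{l+1}<\gamma$, or $0$ if there is none. For small $\eps$ we have $k\ge2n$. With overwhelming probability $\Omega$ holds, both $n$ and $k$ are resets, and the alarm set at $n$ never rings. Then $F_nx\leadsto_lF_kx$ by Proposition~\ref{prop:regular}. The points $u_x(\beta_0),\dots,u_x(\beta_l),u_x(\gamma)$ also form a chain of rank $l$. Proposition~\ref{prop:psi} gives
\[
\|F_kx-u_x(\gamma)\|^2\le\Psi(F_nx,Rx)+O(L\delta)=O(\eta+L\delta).
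\]
Now choose first $\eta$ and then $\delta$ small.
\end{proof}

\section{Rare events}\label{sec:rare}

We keep the setting of \S\ref{sec:slow}. The idea is to cut an unlikely trajectory into regular stretches and short exceptional pieces, and then to imitate these one at a time for any other value of $\eps$.

\begin{proposition}\label{prop:transfer}
Every scale of level less than $\bar\beta$ is transferable.
\end{proposition}

\begin{proof}
Levels below $\alpha$ are covered by (b). Since $\bar\beta$ may be decreased, it suffices to take $\alpha<\beta<\bar\beta$, a closed set $\cC$ inside an open set $\cU$, and to prove
\[
\el(\tau_\cU\le N_{\bar\beta})\ge-I,\qquad\text{where } I=-\eu(\tau_\cC\le N_\beta).
\]
We may assume that $I<\infty$. Choose $\eta$, the grid and $\delta$ as in \S\ref{sec:slow}, with $\beta<\beta_{L-3}$. Let $\sigma\le\alpha$ be the level of the reset scale $n$.

\medskip\noindent\emph{Step 1: cutting the trajectory.}
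Let $t_0$ be the first aligned reset. Given $t_{r-1}$, set an alarm at that time, and let $t_r$ be the first aligned reset at or after its first ring. Put $t_r=\infty$ if it never rings. These are stopping times. Call the $r$-th segment \emph{loud} if
\[
\varphi_j(F'_{t_{r-1},k}o)>h_j(\bar\beta)+\rho
\]
for some $j$ and some $t_{r-1}\le k\le\min(t_r,N_\beta)$. Given the past, this has probability at most $e^{-c_2/\eps}$, where $c_2>0$ is independent of $\eta$, the grid and $\delta$.

Choose integers $Q>I/c_1$ and $Q_0>I/c_2$, and choose $q$ as in \eqref{eq:gap}. We discard the following events: $t_Q<\infty$; more than $Q_0$ of the first $Q$ segments are loud; the event in \eqref{eq:gap}; and $\Omega^c$. The first two have probability at most $e^{-Qc_1/\eps}$ and $2^Qe^{-Q_0c_2/\eps}$. So all four have $\eu<-I$. Note that $Q$ does not depend on $\delta$, and that $Q_0$ depends on neither $\eta$ nor $\delta$.

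Call an outcome \emph{good} if it is not discarded and $\tau:=\tau_\cC\le N_\beta$. Then $\eu(\text{good})=-I$. For a good outcome let $\ell\le Q$ be the first index with $t_\ell\ge\tau$, and replace $t_\ell$ by $\tau$. For $1\le r\le\ell$ let $s_r$ be the last aligned reset in $[t_{r-1},t_r)$. Then
\begin{equation}\label{eq:factor}
F_\tau=H_\ell G_\ell\cdots H_1G_1H_0,
\end{equation}
where $H_0=F_{t_0}$, $G_r=F_{t_{r-1},s_r}$ and $H_r=F_{s_r,t_r}$. Each $H_r$ consists of at most $qn$ steps, and the alarm set at $t_{r-1}$ has not rung by time $s_r$.

\medskip\noindent\emph{Step 2: the cost of a trajectory.}
Cover $\cN$ by finitely many closed sets of diameter at most $\delta$, and let $\cB_r$ be the first of them that contains $H_r$. Let $\gamma_r$ be the smallest element of $\{\sigma+2\delta,\sigma+3\delta,\dots\}$ with $s_r-t_{r-1}\le N_{\gamma_r}$, so that $\gamma_r\le\beta+2\delta$. The \emph{type} $(\ell,(\cB_r),(\gamma_r))$ ranges over a finite set independent of $\eps$. We fix a type whose good outcomes still have $\eu=-I$.

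Put $J_r=-\eu(\tau_{\cB_r}\le qn)$. Given $t_{r-1}$, the time $s_r$ has at most $1+N_{\gamma_r}/n$ possible values. By the strong Markov property, the good outcomes of our type have probability at most
\[
\PP(\tau_{\cB_0}\le qn)\prod_{r=1}^\ell\min\big\{1,\ (1+N_{\gamma_r}/n)\,\PP(\tau_{\cB_r}\le qn)\big\}.
\]
Consequently
\begin{equation}\label{eq:cost}
J_0+\sum_{r=1}^\ell(J_r-\gamma_r+\sigma)_+\le I .
\end{equation}
Let $l_r$ be the largest $l\ge0$ with $\beta_{l+1}\le\gamma_r-\delta$, or $0$ if there is none. Then $\gamma_r<\beta_{l_r+3}$, and $G_r$ is $l_r$-regular by Proposition~\ref{prop:regular}.

\medskip\noindent\emph{Step 3: imitation.}
Let $\cB_r^\delta$ be the open $\delta$-neighbourhood of $\cB_r$, and put $n'=N_{\sigma+\delta}$. The scale $qn$ is short, so (b) gives $\el(\tau_{\cB_r^\delta}\le n')\ge-J_r$.

For $r\ge1$, let $\Omega_r$ be the event that there are times $s\le t\le N_{\gamma_r+\delta}$ such that $F_s$ is $l_r$-regular and $F_{s,t}\in\cB_r^\delta$. To estimate its probability we try the multiples $s$ of $n'$ in $[N_{\gamma_r},2N_{\gamma_r}]$. Let $X'$ count those for which $F_{s,t}\in\cB_r^\delta$ for some $t\in[s,s+n']$. Let $X$ count those for which, in addition, $F_s$ is $l_r$-regular.

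The variable $X'$ is binomial. By Proposition~\ref{prop:regular}, each $F_s$ is $l_r$-regular with probability at least $1/2$, independently of the later indices. Hence $\EE X\ge\frac12\EE X'$ and $\EE X^2\le\EE X'+(\EE X')^2$. The Cauchy--Schwarz inequality gives $\PP(X>0)\ge\frac18\min(1,\EE X')$, so that
\[
\el(\Omega_r)\ge-(J_r-\gamma_r+\sigma)_+-\delta .
\]

The first time $t$ at which $\Omega_r$ is realised is a stopping time, so these events can be concatenated. The total time is at most $(Q+1)N_{\beta+3\delta}\le N_{\bar\beta}$. By \eqref{eq:cost}, with probability at least $e^{-(I+Q\delta+o(1))/\eps}$ there is a time $t\le N_{\bar\beta}$ with
\begin{equation}\label{eq:copy}
F_t=\tilde H_\ell\tilde G_\ell\cdots\tilde H_1\tilde G_1\tilde H_0,\qquad
\tilde H_r\in\cB_r^\delta,\quad\tilde G_r\ \text{$l_r$-regular}.
\end{equation}

\medskip\noindent\emph{Step 4: the imitation is close to $\cC$.}
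Fix one good outcome of our type, for any one small value of $\eps$, with its factorisation \eqref{eq:factor}. Apply the products \eqref{eq:factor} and \eqref{eq:copy} to the same point $x\in D$, and follow $\Psi$ factor by factor. Initially $\Psi=O(\eta)$.

We have $\|H_r-\tilde H_r\|_D\le2\delta$. For $r<\ell$ the piece $H_r$ ends in a reset, so both $H_r$ and $\tilde H_r$ take values within $3\delta$ of $K_\alpha$. By Proposition~\ref{prop:psi}, each pair $G_r,\tilde G_r$ therefore increases $\Psi$ by at most $O(L\delta)$.

A pair $H_r,\tilde H_r$ increases the first term of $\Psi$ by at most $O(\delta)$, and the second by at most $O(\eta)$. If $1\le r<\ell$ and the segment is not loud, we can do better. In that case $w_0$ is free on $[t_{r-1},t_r]$, so $G_rw_0$ and $H_rG_rw_0$ are within $\delta$ of $w_0$ by \eqref{eq:free}. Thus $\|H_rw_0-w_0\|\le2\delta$, and the second term also increases by at most $O(\delta)$.

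Summing, the squared distance between the two products is
\[
O\big((Q_0+1)\eta+(Q+1)L\delta\big).
\]
The first product lies in the compact set $\cC$. Choosing $\eta$ small and then $\delta$ small, we ensure that every product \eqref{eq:copy} lies in $\cU$. Hence $\el(\tau_\cU\le N_{\bar\beta})\ge-I-Q\delta$, and we let $\delta\downarrow0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We start from the stage given by Proposition~\ref{prop:first} and show how each stage $(\alpha,o,E)$ leads to the next.

For the reduced system, (H) is vacuous and every $\bar\beta>\alpha$ is admissible. By Proposition~\ref{prop:transfer}, all scales are transferable for it. So Proposition~\ref{prop:record} applies, and (H) holds for every intermediate system.

Let $\alpha^*$ be the supremum of the levels admissible for the full system. By (a) and continuity, $\alpha^*>\alpha$. All levels in $(\alpha,\alpha^*)$ are admissible for all intermediate systems. For each of these systems, Proposition~\ref{prop:limit} identifies $u_x(\gamma)$, for $\alpha\le\gamma<\alpha^*$, as the limit in probability of $F_kx$. Hence the descent curve is unique, stays in $D$, and depends nonexpansively on $x$. Any cluster point of $u_x(\gamma)$ as $\gamma\uparrow\alpha^*$ lies in all these sets $K_\gamma$, and so is the limit by \eqref{eq:descent}. We denote it by $R^*x$. The convergence is uniform on $D$, and $R^*$ is nonexpansive.

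\medskip\noindent\emph{The case $\alpha^*<\infty$.}
The set $K_{\alpha^*}$ of the full system is nonempty, since it contains the values of $R^*$. No point satisfies all its inequalities strictly, and none of these inequalities is constant on $A$. Therefore its affine hull $A^*=o^*+E^*$ has smaller dimension than $A$. We take $o^*$ in the relative interior of $K_{\alpha^*}$ and claim that $(\alpha^*,o^*,E^*)$ is a stage. Stars will mark the objects attached to this triple.

Let $j$ be extra for $E^*$, and hence also for $E$. Let $\alpha<\beta<\alpha^*$. There are points $w\in A$, arbitrarily close to $o^*$, that satisfy all inequalities of the full $K_\beta$ strictly. With overwhelming probability such a point is free on $[0,N_\beta]$. Along its trajectory all intermediate systems then have the same projections, so $\varphi_j^*=\varphi_j$ there. This gives
\[
\big|M_j^*(N_\beta)-M_j(N_\beta)-\ip{a_j}{o^*-o}\big|\le2\|w-o^*\|.
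\]
Using Proposition~\ref{prop:record}(ii) and letting $\beta\uparrow\alpha^*$, we obtain
\begin{equation}\label{eq:match}
h_j^*(\alpha^*)=h_j(\alpha^*)+\ip{a_j}{o^*-o}.
\end{equation}
An inequality that is not constant on $A^*$ is strict at a relative interior point of $K_{\alpha^*}$. So \eqref{eq:match} is negative, which proves (a).

Now take a system that is intermediate for $E^*$. It omits only inequalities that are strict at $o^*$. Its set $K_{\alpha^*}$ thus agrees near $o^*$ with that of the full system, and so lies in $A^*$. By \eqref{eq:match} it equals $K^*_{\alpha^*}$. Property (c) follows from Proposition~\ref{prop:limit}, with the map $R^*$ and the scale $N_\gamma$ for $\gamma$ close to $\alpha^*$. Property (b) is Proposition~\ref{prop:transfer}. This proves the claim.

The dimension drops each time, so we reach a stage with $\alpha^*=\infty$. Define $K_\beta$ on each interval $[\alpha,\alpha^*)$ by \eqref{eq:K} for the full system. Consecutive definitions agree at the junctions, and Hoffman's bound gives Hausdorff continuity. Since descent curves are continuous, the one starting at $R_0(u_0)$ passes through $Ru_0$ at the beginning of each stage. This proves the theorem for $\beta<\infty$, together with the existence of $\bar u=u(\infty)$.

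\medskip\noindent\emph{The last stage.}
The point $\bar u$ lies in every $K_\beta$, so $h_j(\infty)+\ip{a_j}{\bar u-o}\le0$ for all extra $j$. By Proposition~\ref{prop:record}(iii), $\bar u$ is free at all times and for every outcome. Hence \eqref{eq:free} gives $\|F_k\bar u-\bar u\|\le\delta$ at every reset $k$.

Suppose that $\eps\log k\to\infty$, and fix $\beta>\alpha$. With probability tending to one, both $N_\beta$ and $k$ are resets. Then
\[
\|F_ku_0-\bar u\|\le\|F_{N_\beta}u_0-F_{N_\beta}\bar u\|+\delta\le\|F_{N_\beta}u_0-\bar u\|+2\delta .
\]
The right-hand side tends in probability to $\|u(\beta)-\bar u\|+2\delta$, which can be made arbitrarily small. This settles the case $\beta=\infty$. The double limit follows, because $k(\eps)$ may grow arbitrarily fast and the iterates stay in $D$. \qed

\begin{remark}\label{rem:var}
The first stage is explicit. Let $V(y)$ be the infimum of the actions of the controls that steer the reduced system from $o$ to $y$, in any finite time. Proposition~\ref{prop:short}, together with \eqref{eq:trial} and \eqref{eq:union}, gives
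\[
h_j(\beta)=\sup\{\varphi_j(y):V(y)<\beta\}\qquad(\beta>0).
\]
Up to the first loss of dimension we therefore have
\[
K_\beta=\{w\in S:B(w)\ge\beta\},\qquad B(w)=\inf\{V(y):\ \max_j\varphi_j(y+w-o)>0\}.
\]
The barrier $B(w)$ is the least entropy needed to bring an extra inequality into play from $w$. If the first stage ends in a single point, that point is the unique maximiser of $B$ over $S$, and it is the limit from every $u_0$.

In Example~\ref{ex} the reduced system consists of the two planes. The function $h$ of the coordinate $y$ grows continuously from $0$ to $1$, and $K_\beta$ is the set of points of $S$ at distance at least $h(\beta)$ from its three sides. These triangles shrink to the incentre.
\end{remark}

\section{Proofs of Theorems~\ref{thm:dim} and~\ref{thm:counter}}\label{sec:other}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
The iterates stay in a set $D$ as in Proposition~\ref{prop:D}. Let $\lambda_k\log k\to0$. We recall the standard argument \cite{Benaim} that $\dist(v_k,S)\to0$ almost surely. Over a window starting at $k$ in which the relaxations sum to at most $T$, their squares sum to $o(1/\log k)$. By Azuma's inequality and the Borel--Cantelli lemma, the accumulated noise over such windows tends to zero. By Gronwall's inequality the iterates asymptotically follow \eqref{eq:flow} on each window, and $\Phi_T(D)$ is close to $S$ for large $T$.

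Take $o$ and $E$ from Proposition~\ref{prop:first}, and let $z_k$ be the projection of $v_k$ onto $A$. Choose $\rho>0$ with $\varphi_j(o)\le-2\rho$ for all extra $j$. By \eqref{eq:const}, the difference between $\Pi_iv_k-\Pi_io$ and $z_k-o$ tends to zero. So for large $k$, every extra inequality active at $\Pi_iv_k$ satisfies $\ip{a_j}{z_k-o}\ge\rho$. The vector $z_k-z_{k+1}$ is a nonnegative combination of the components in $E$ of these $a_j$. Hence
\[
\ip{z_k-z_{k+1}}{z_k-o}\ge\rho\|z_{k+1}-z_k\|.
\]
Since the steps tend to zero, eventually
\[
\|z_{k+1}-o\|^2\le\|z_k-o\|^2-\rho\|z_{k+1}-z_k\|.
\]
Thus $(z_k)$ has finite length, and $v_k$ converges.

For the converse, let $\lambda_k\ge c/\log k$ for infinitely many $k$, and fix $i$. For small $\theta>0$, the interval $[k/2,k]$ contains a run of $\lceil\theta\log k\rceil$ consecutive indices equal to $i$ with probability tending to one. Almost surely this happens for infinitely many of the above $k$. By monotonicity, each such run multiplies the distance to $C_i$ by at most $e^{-c\theta}$. A limit of $v_k$ would therefore lie in every $C_i$.
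\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The weights are equal. With $a=(-2,2)$ and $b=(2,2)$, the sets of \cite{CRW} are $C_1=\{a\}\times[-1,1]$, $C_2=\{b\}\times[-1,1]$ and
\[
C_3=\overline{\co}\{(q_r,(-1)^r):r\ge1\},\qquad q_r=(\cos t_r,\sin t_r),
\]
where $\pi/4=t_1<t_2<\cdots$ and $t_r\to\pi/2$. Let $q_\infty=(0,1)$. For $r\ge2$, let $C^r$ be the convex hull of the first $r$ points and the segment $\{q_\infty\}\times[-1,1]$.

We first study the polyhedral system $C_1,C_2,C^r$. As in \cite{CRW}, its least squares set is $S=\{(0,\frac53,z):|z|\le1\}$. Include among the inequalities of $C^r$ those of its shadow $P=\co\{q_1,\dots,q_r,q_\infty\}$. The reduced system of the first stage is then the planar system $\{a\},\{b\},P$. Let $\varphi$ be the abscissa of the projection onto $P$. By Proposition~\ref{prop:record}, its function $h$ is continuous with $h(0)=0$. Also $h(\infty)\ge\cos t_1>\cos t_r$, because $b$ projects to $q_1$.

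The closed half-plane above the line through $q_\infty$ and $q_r$ contains $a$, $b$ and $(0,\frac53)$. A point of this half-plane with $\varphi<\cos t_r$ projects onto the edge $[q_\infty,q_r]$. Indeed, the only other side of $P$ with such abscissas is $[q_\infty,q_1]$, whose outer normal points away from the half-plane. By induction, the reduced process stays in the half-plane and projects onto that edge until $\varphi$ reaches $\cos t_r$.

So while $h(\beta)<\cos t_r$, formula \eqref{eq:K} reads
\[
K_\beta=\{(0,\tfrac53,z):(q,z)\in C^r\},
\]
where $q$ is the point of the edge with abscissa $h(\beta)$. These segments shrink to the point $w_r=(0,\frac53,(-1)^r)$. By Theorem~\ref{thm:main}, $u(\infty)=w_r$ for every starting point.

Let $W=[-2,2]^3$. By nonexpansiveness the convergence is uniform over starting points in $W$. So there are $\eps_r<1/r$ and $k_r$ such that, with probability greater than $1-1/r$, the map $F_{k_r}$ sends $W$ into the open ball of radius $1/r$ about $w_r$. This statement concerns finitely many compositions. It therefore remains true when $C^r$ is replaced by any compact convex set close enough to it in the Hausdorff distance. Having chosen $t_1,\dots,t_r$, we take $t_{r+1}>\pi/2-1/r$ so close to $\pi/2$ that $C_3$ will be such a set, whatever the later choices.

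For the resulting system the distance from $u_k^\eps$ to $W$ tends to zero, since $W$ contains all three sets. Applying the preceding statement to the last $k_r$ steps before time $k$, we see that $\mu^{\eps_r}$ gives mass at least $1-1/r$ to the closed ball of radius $2/r$ about $w_r$. Along even and odd $r$ these laws converge to the two different endpoints of $S$.
\end{proof}

\begin{remark}
The set $C_3$ has infinitely many isolated extreme points, so it is not semialgebraic. We leave open whether $\mu^\eps$ converges for compact semialgebraic sets. For curved sets, competing pushes can have the same exponential cost on an open part of $S$, and finer estimates would be needed. We also leave open whether, for polyhedra, $v_k$ converges in probability when $\lambda_k$ decreases to zero too slowly for Theorem~\ref{thm:dim}.
\end{remark}

\end{document}
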